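\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\er}{Erd\H{o}s--R\'enyi}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Degrees Suffice: A Short Proof of the Convergence of\\ Multi-Agent Q-Learning in Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many agents learn at the same time, their strategies need not settle. Leonte, Hussain, Huser, Belardinelli and Paccagnan showed that, in polymatrix games on \er\ and Stochastic Block networks, the Q-Learning dynamics converge to a unique equilibrium with high probability once the exploration rates pass a threshold governed by the expected degree. Their argument combines variational inequalities, the theory of monotone games and the matrix Bernstein inequality. In this paper, we give a self-contained proof of about one page in which no eigenvalue appears. We differentiate a relative entropy along the dynamics, estimate the result one edge at a time, and control the degrees by Markov's inequality. The same argument halves the threshold, gives an exponential rate, allows payoffs to differ between edges, and lets each agent set its exploration rate from its own expected degree. We also determine the payoff scales for which the theorem is valid in its printed form, which omits a payoff factor.
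\end{abstract}

\section{Introduction}

Independent learners can cycle or behave chaotically even in small games \citep{sato-chaos}, and such behaviour appears to become more common as players are added \citep{sanders}. Guarantees for large systems must therefore exploit some structure. A natural candidate is the network along which the agents interact.

\citet{leonte} obtained such a guarantee for Q-Learning on random networks. They first show that exploration stabilises the dynamics when it outweighs the spectral radius of the network. They then estimate that radius with a concentration inequality for random matrices. Yet the threshold they arrive at involves the network only through its size and the means and variances of its degrees. This prompts the question:

\begin{center}
\textit{Can convergence on a random network be read directly from its degrees?}
\end{center}

We show that it can, and that most of the machinery of the original proof can then be dropped.

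\paragraph{Model.} As in \citep{leonte}, agents play a network polymatrix game and follow the continuous-time Q-Learning dynamics. The network is drawn once, before learning starts. We cover the \er\ and Stochastic Block models together, since all we use is that the potential edges at any one agent are independent.

\paragraph{Contributions.} Our main contribution is an elementary proof of Theorems~1 and~2 of \citep{leonte}, restated below as Corollary~\ref{cor:main}. Apart from calculus and elementary probability, it uses only Brouwer's theorem, for the existence of an equilibrium. The table shows what replaces each part of the original argument.

\begin{center}\small
\begin{tabular}{@{}p{0.14\textwidth}p{0.44\textwidth}p{0.34\textwidth}@{}}
\toprule
Step & Proof in \citep{leonte} & This paper\\
\midrule
Network term & Pseudo-Jacobian, Weyl's inequality, Kronecker decomposition over half-edges & $2ab\le a^2+b^2$ on each edge\\
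Convergence & Theorem on monotone games \citep{hussain23} & One differential inequality\\
Uniqueness & Variational inequalities \citep{melo} & The same differential inequality\\
Randomness & Matrix Bernstein inequality \citep{tropp}, norm of the mean adjacency matrix & Markov's inequality for each degree\\
\bottomrule
\end{tabular}
\end{center}

The shorter proof also gives a stronger statement, Theorem~\ref{thm:main}. One point about the original statement needs care. Its printed hypothesis omits a factor $\delta_I$ measuring the payoffs, although the proof in \citep{leonte} requires this factor. We prove the theorem with the factor restored, for all payoffs. Section~\ref{sec:sharp} then shows that the printed form holds whenever $\delta_I\le4$ and can fail at every larger value. All proofs are in the Appendix.

\subsection{Related Work}

Relative entropy is a standard Lyapunov function for learning in games. \citet{leonardos} used it to prove uniqueness and exponential convergence for Q-Learning in zero-sum network games. Our identity \eqref{eq:identity} is their Lemma~4.2 summed over the agents, and we rederive it. Working in the space of scores, \citet{gao} showed that a high enough temperature compensates for a bounded failure of monotonicity. The idea of letting the entropy term absorb the payoff term is thus already in their work.

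The closest result on networks is that of \citet{hussain24}. For a fixed network, they prove convergence when every exploration rate exceeds $\delta_I/2$ times the maximum degree. They also give a spectral condition, and an agent-wise condition in terms of a different payoff parameter. Their maximum-degree condition, combined with our Lemma~\ref{lem:degree}, would already yield the theorems of \citep{leonte}, although we have not seen this pointed out. That route still passes through variational inequalities, a matrix-norm estimate and the theorems of \citep{melo,hussain23}. Our edge-by-edge estimate removes these as well.

Recently, \citet{wang} obtained sharp thresholds for logit fixed points from the optimal curvature of entropy on the simplex, which is also the source of our constant $1/4$. Those results assume either symmetric interactions or a bound on the whole interaction operator, and the dynamics they treat are logit responses. Here only the symmetric part of the interaction is bounded, and the dynamics are those of Q-Learning. The two-action example in Section~\ref{sec:sharp} is a network version of the classical mean-field example used in \citep{brock,wang}. Finally, Lemma~\ref{lem:degree} is Chernoff's method in its simplest form, and Lemma~\ref{lem:pinsker} is a form of Pinsker's inequality \citep{blm}. The individual tools are therefore known. What we add is the observation that they suffice.

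\section{Background}

\paragraph{Game Model.} There are $N\ge2$ agents, placed at the nodes of a simple undirected graph with edge set $\mathcal E$ and adjacency matrix $G$. We write $l\sim k$ when $\{k,l\}\in\mathcal E$, and $d_k$ for the degree of $k$. Agent $k$ has finitely many actions and plays a probability vector $\x_k$ over them. The set of joint strategies $\x=(\x_1,\dots,\x_N)$ is $\Delta$, and $\Delta^\circ$ consists of those with all entries positive. Each edge carries payoff matrices $A^{kl}$ and $A^{lk}$. The vector of rewards of agent $k$ is given by the linear map
\[
r_k(\x)=\sum_{l\sim k}A^{kl}\x_l .
\]

\paragraph{Solution Concept.} Each agent has an exploration rate $T_k>0$.

\begin{definition}[QRE \citep{mckelvey}]
A \emph{Quantal Response Equilibrium} is a point $\x^*\in\Delta$ such that, for every agent $k$ and action $i$,
\[
x^*_{ki}=\frac{\exp(r_{ki}(\x^*)/T_k)}{\sum_j\exp(r_{kj}(\x^*)/T_k)} .
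\]
\end{definition}

The right-hand side defines a continuous map from $\Delta$ into $\Delta^\circ$. By Brouwer's theorem a QRE exists, and every QRE lies in $\Delta^\circ$.

\paragraph{Q-Learning Dynamics.} The continuous-time model of Q-Learning with Boltzmann exploration \citep{sato-crutchfield,tuyls} is
\begin{equation}\tag{QLD}\label{eq:qld}
\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\x)-\langle\x_k,r_k(\x)\rangle+T_k\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}} .
\end{equation}
This is a smooth vector field on $\Delta^\circ$, and initial conditions are always taken there. If it is extended to the boundary by continuity, every pure profile is a rest point, so global convergence cannot include boundary starts.

\paragraph{Additional Notation.} We use $\|\cdot\|$ for the Euclidean norm and the operator norm it induces. Logarithms of vectors are taken entrywise. The relative entropy of positive probability vectors $a,b$ is $D(a\,\|\,b)=\sum_ia_i\ln(a_i/b_i)$.

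\section{Convergence of Q-Learning in Graphs}

We first give a condition for convergence on a fixed network, with one inequality per agent. We then show that a random network satisfies it with high probability. The payoffs enter through a single quantity, taken from \citep{hussain24}.

\begin{definition}[Intensity of Identical Interests]
Set $\delta_I=\max_{\{k,l\}\in\mathcal E}\|A^{kl}+(A^{lk})^\top\|$, with $\delta_I=0$ if there are no edges.
\end{definition}

\begin{assumption}\label{ass:delta}
There is a non-random $\delta\ge0$ with $\delta_I\le\delta$.
\end{assumption}

In \citep{leonte}, all edges carry one bimatrix game $(A,B)$, in either orientation. Assumption~\ref{ass:delta} then holds with $\delta=\|A+B^\top\|$, because transposition preserves the norm. We do not need the edges to share a game.

\begin{lemma}\label{lem:fixed}
Under Assumption~\ref{ass:delta}, suppose that
\[
\gamma:=\min_k\Big(T_k-\frac{\delta d_k}{4}\Big)>0 .
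\]
Then the game has exactly one QRE $\x^*$. Every solution of \eqref{eq:qld} starting in $\Delta^\circ$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:rate}
\|\x(t)-\x^*\|^2\le e^{-\gamma t}\sum_kD\big(\x_k^*\,\|\,\x_k(0)\big).
\end{equation}
\end{lemma}

\paragraph{Discussion.} Each edge can increase the relative entropy to equilibrium by a limited amount, which we split between its two endpoints. Agent $k$ receives $d_k$ such shares and offsets them with its own exploration. It remains only to bound $N$ sums of Bernoulli variables.

\paragraph{\er.} In the ER model, each pair of agents is joined independently with probability $p$. The expected degree $\mu_k=\E d_k$ equals $(N-1)p$.

\paragraph{Stochastic Block Model.} In the SB model, the agents form $C$ communities of sizes $N_1,\dots,N_C$. Pairs are joined independently, with probability $p_c$ inside community $c$ and probability $q$ across communities. An agent of community $c$ has $\mu_k=(N_c-1)p_c+(N-N_c)q$.

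\medskip
Both models satisfy the hypothesis of the next lemma. From now on, $\epsilon\in(0,1)$.

\begin{lemma}\label{lem:degree}
Suppose that, for each fixed $k$, the variables $(G_{kl})_{l\ne k}$ are independent. With probability at least $1-\epsilon$,
\[
d_k\le2\mu_k+\ln\frac N\epsilon\qquad\text{for all }k.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let the network be as in Lemma~\ref{lem:degree} and let Assumption~\ref{ass:delta} hold. If
\begin{equation}\label{eq:threshold}
T_k>\frac\delta4\Big(2\mu_k+\ln\frac N\epsilon\Big)\qquad\text{for all }k,
\end{equation}
then, with probability at least $1-\epsilon$, the game has exactly one QRE and every solution of \eqref{eq:qld} in $\Delta^\circ$ converges to it exponentially fast.
\end{theorem}

The thresholds $\rho^{ER}$ and $\rho^{SB}$ of \citep{leonte} both have the form
\begin{equation}\label{eq:rho}
\bar\rho=\bar\mu+\sqrt{2\bar vL}+\tfrac23L,\qquad L=\ln\frac{2N}{\epsilon},
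\end{equation}
where $\bar\mu=\max_k\mu_k$ and $\bar v=\max_k\operatorname{Var}(d_k)$. For $\rho^{ER}$, these are $\bar\mu=(N-1)p$ and $\bar v=(N-1)p(1-p)$. For $\rho^{SB}$, which is stated for communities of equal size, they are
\[
\bar\mu=\Big(N-\frac NC\Big)q+\Big(\frac NC-1\Big)\max_cp_c,\qquad
\bar v=\Big(N-\frac NC\Big)q(1-q)+\Big(\frac NC-1\Big)\max_cp_c(1-p_c).
\]

\begin{corollary}[Theorems 1 and 2 of \citep{leonte}]\label{cor:main}
Let the network be drawn from the ER or the SB model, and let every edge carry the game $(A,B)$, in either orientation. Put $\delta=\|A+B^\top\|$. If $T_k>\delta\bar\rho$ for all $k$, then with probability at least $1-\epsilon$ the QRE is unique and attracts every solution of \eqref{eq:qld} in $\Delta^\circ$. In fact, $T_k>\frac12\delta\bar\rho$ is enough.
\end{corollary}

\begin{remark}
The constant $1/4$ in Lemma~\ref{lem:fixed} leaves enough room to overestimate each expected degree by a factor of two. This is why a crude tail bound suffices, and why \eqref{eq:threshold} needs no variance term.
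\end{remark}

\paragraph{Implications for learning in multi-agent games.} Condition \eqref{eq:threshold} involves only the expected degree of the agent concerned. Sparse communities may therefore explore less than dense ones, a possibility that \citet{leonte} raise on the basis of simulations. They also test edge-dependent payoffs numerically, and Theorem~\ref{thm:main} covers these. Finally, the theorem applies to some networks with dependent edges. For example, place the agents independently and uniformly on a flat torus, and join those within a fixed distance. Given the position of agent $k$, its edges are independent, with a probability that does not depend on that position. The hypothesis of Lemma~\ref{lem:degree} follows.

\section{Sharpness of the Conditions}\label{sec:sharp}

This section is not needed for the results above. It shows that Lemma~\ref{lem:fixed} has the best possible constant, and it settles the status of the theorems as printed in \citep{leonte}.

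\paragraph{Game Model.} For $\delta>0$, consider the two-action \emph{coordination game} $A=B=\frac\delta2I_2$. It has $\|A+B^\top\|=\delta$.

\begin{proposition}\label{prop:sharp}
Let every edge of a fixed network carry the coordination game. If $T_k<\delta d_k/4$ for all $k$, there are at least three QRE.
\end{proposition}

\paragraph{The Payoff Factor.} The theorems in \citep{leonte} are printed with the hypothesis $T_k>\bar\rho$. Their proof combines the condition $T_k>\delta_I\rho(G)$ with the estimate $\rho(G)\le\bar\rho$, where $\rho(G)$ is the spectral radius. What it establishes is therefore the version with $T_k>\delta\bar\rho$. Corollary~\ref{cor:main} already gives the printed version for $\delta\le2$. The exact range is as follows.

\begin{proposition}\label{prop:printed}
In the setting of Corollary~\ref{cor:main}, replace the hypothesis by $T_k>\bar\rho$ for all $k$.
\begin{enumerate}
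\item[(i)] If $\delta\le4$, the conclusion still holds.
\item[(ii)] For each $\delta>4$, it fails for the coordination game on a sufficiently large ER network, and hence also in the SB model.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The convergence of Q-Learning on ER and SB networks follows from one entropy inequality and one moment bound for each degree. Neither spectral theory nor the theory of monotone games is required, and the resulting condition is local to each agent.

\paragraph{Future Work.} Like those of \citep{leonte}, our results concern continuous time. It would be useful to have an equally short argument for the discrete algorithm, with explicit learning rates. For networks with a few large hubs, a common exploration rate is better chosen from the spectral radius than from the largest degree (see the end of Appendix~\ref{app:fixed}). Finding the best allocation of exploration in such networks is a natural next problem.

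\appendix
\section*{Appendix}

Appendices~\ref{app:entropy}--\ref{app:random} form the complete proof of the main result.
\begin{itemize}
\item Appendix~\ref{app:entropy} proves the one fact about relative entropy that we use.
\item Appendix~\ref{app:fixed} treats a fixed network.
\item Appendix~\ref{app:random} treats a random network.
\item Appendix~\ref{app:sharp} proves the supplementary results of Section~\ref{sec:sharp}.
\end{itemize}

\section{Relative Entropy}\label{app:entropy}

\begin{lemma}[Pinsker]\label{lem:pinsker}
Positive probability vectors $a,b$ satisfy $D(a\,\|\,b)\ge\|a-b\|^2$.
\end{lemma}

\begin{proof}
Let $w=a-b$ and $f(s)=D(b+sw\,\|\,b)$ for $0\le s\le1$. Since $\sum_iw_i=0$, we have $f(0)=f'(0)=0$ and $|w_i|\le\frac12\|w\|_1$ for every $i$. By the Cauchy--Schwarz inequality and $\sum_i(b_i+sw_i)=1$,
\[
f''(s)=\sum_i\frac{w_i^2}{b_i+sw_i}\ge\|w\|_1^2\ge2\|w\|^2 .
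\]
Integrating twice gives $f(1)\ge\|w\|^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

We differentiate the relative entropy to a QRE and bound the payoff term on each edge. Uniqueness and convergence both follow from the resulting inequality.

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Put $g_k(\x)=r_k(\x)-T_k\ln\x_k$. Then \eqref{eq:qld} reads
\[
\frac{d}{dt}\ln x_{ki}=g_{ki}(\x)-\langle\x_k,g_k(\x)\rangle .
\]
At a QRE, each vector $g_k$ has all its entries equal. In particular, every QRE is a rest point.

Fix a QRE $\x^*$. Along a solution in $\Delta^\circ$, write $\z=\x-\x^*$ and
\[
V=\sum_kD(\x_k^*\,\|\,\x_k),\qquad
J_k=\langle\z_k,\ln\x_k-\ln\x_k^*\rangle=D(\x_k^*\,\|\,\x_k)+D(\x_k\,\|\,\x_k^*).
\]
Lemma~\ref{lem:pinsker} gives $J_k\ge2\|\z_k\|^2$ and $\sum_kJ_k\ge V\ge\|\z\|^2$.

The entries of $\z_k$ sum to zero, so $\langle\z_k,g_k(\x^*)\rangle=0$. Using this and the linearity of $r_k$,
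\begin{equation}\label{eq:identity}
\dot V=\sum_k\langle\z_k,g_k(\x)\rangle
=\sum_k\langle\z_k,g_k(\x)-g_k(\x^*)\rangle
=\sum_k\langle\z_k,r_k(\z)\rangle-\sum_kT_kJ_k .
\end{equation}
Grouping the payoff term by edges, we obtain
\begin{align}
\sum_k\langle\z_k,r_k(\z)\rangle
&=\sum_{\{k,l\}\in\mathcal E}\z_k^\top\big(A^{kl}+(A^{lk})^\top\big)\z_l
\le\delta\sum_{\{k,l\}\in\mathcal E}\|\z_k\|\,\|\z_l\|\label{eq:edges}\\
&\le\frac\delta2\sum_{\{k,l\}\in\mathcal E}\big(\|\z_k\|^2+\|\z_l\|^2\big)
=\frac\delta2\sum_kd_k\|\z_k\|^2
\le\sum_k\frac{\delta d_k}{4}J_k .\notag
\end{align}
Therefore
\[
\dot V\le-\gamma\sum_kJ_k\le-\gamma V,
\]
and so $\|\z(t)\|^2\le V(t)\le e^{-\gamma t}V(0)$ for as long as the solution exists.

Since $\x^*$ is positive, $V$ tends to infinity at the boundary of $\Delta$. The solution thus stays in a compact subset of $\Delta^\circ$ and exists for all $t\ge0$. This proves \eqref{eq:rate}. Any other QRE is a constant solution that converges to $\x^*$, so it equals $\x^*$.
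\end{proof}

\begin{remark}
The last sum in \eqref{eq:edges} equals $\frac12u^\top Gu$ with $u_k=\|\z_k\|$, so it is at most $\frac12\rho(G)\sum_k\|\z_k\|^2$. Hence Lemma~\ref{lem:fixed} also holds with every $d_k$ replaced by $\rho(G)$. This recovers Lemma~1 of \citep{leonte}, which we do not need.
\end{remark}

\section{Proofs of Lemma~\ref{lem:degree}, Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:random}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
By independence and $1+s\le e^s$,
\[
\E\,e^{d_k}=\prod_{l\ne k}\big(1+(e-1)\,\E G_{kl}\big)\le e^{2\mu_k}.
\]
Markov's inequality gives $\Prob\big(d_k>2\mu_k+\ln(N/\epsilon)\big)\le\epsilon/N$. Now sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:degree}, condition \eqref{eq:threshold} gives $T_k>\delta d_k/4$ for all $k$. Apply Lemma~\ref{lem:fixed}.
\end{proof}

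\begin{proof}[Proof of Corollary~\ref{cor:main}]
By \eqref{eq:rho}, $2\mu_k+\ln(N/\epsilon)\le2\bar\mu+\frac43L\le2\bar\rho$. So $T_k>\frac12\delta\bar\rho$ implies \eqref{eq:threshold}.
\end{proof}

\section{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:printed}}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In the coordinates $m_k=x_{k1}-x_{k2}\in[-1,1]$, the QRE are the solutions of
\[
m_k=\tanh\Big(\frac{\delta}{4T_k}\sum_{l\sim k}m_l\Big),\qquad k=1,\dots,N.
\]
Since $\delta d_k/(4T_k)>1$ for all $k$, a small enough $\eta\in(0,1)$ satisfies $\tanh\big(\delta d_k\eta/(4T_k)\big)\ge\eta$ for all $k$. The right-hand side then maps $[\eta,1]^N$ into itself, and Brouwer's theorem gives a solution $m$ there. The vectors $-m$ and $0$ are two more solutions.
\end{proof}

The last proof uses the scalar Bernstein inequality \citep[Chapter~2]{blm}. If $S$ is a finite sum of independent centred variables, each at most $1$ in absolute value, and $\operatorname{Var}(S)\le v$, then
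\[
\Prob(S\ge t)\le\exp\Big(-\frac{t^2}{2v+2t/3}\Big)\qquad\text{for all }t>0.
\]

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
(i) Take $S=d_k-\mu_k$, $v=\bar v$ and $t=\sqrt{2\bar vL}+\frac23L$. Then
\[
t^2=t\sqrt{2\bar vL}+\tfrac23Lt\ge L\big(2\bar v+\tfrac23t\big),
\]
so $\Prob(d_k\ge\bar\rho)\le e^{-L}=\epsilon/(2N)$. With probability at least $1-\epsilon$, we therefore have $T_k>\bar\rho>d_k\ge\delta d_k/4$ for all $k$. Lemma~\ref{lem:fixed} applies.

(ii) Fix $\delta>4$ and $p,\epsilon\in(0,1)$. Let $\mu=(N-1)p$ and $T_k=\rho^{ER}+1$, so that $T_k/\mu\to1$ as $N\to\infty$. Choose $c$ with $0<c<1-4/\delta$. Then $4T_k/\delta<(1-c)\mu$ for large $N$. Bernstein's inequality, with $S=\mu-d_k$, $v=\mu$ and $t=c\mu$, and a union bound give
\[
\Prob\big(\min_kd_k\le(1-c)\mu\big)\le Ne^{-c^2\mu/3}\longrightarrow0 .
\]
With probability tending to one, $T_k<\delta d_k/4$ for all $k$, and Proposition~\ref{prop:sharp} gives at least three QRE. The SB model with $p_1=\dots=p_C=q=p$ is the ER model and has $\rho^{SB}=\rho^{ER}$, so the same example applies to it.
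\end{proof}

\end{document}
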